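# An extragradient algorithm for pseudomonotone equilibrium problems on Hadamard manifolds that converges with or without solutions

Claude

*Autonomous unpublished manuscript*

**Keywords:** Equilibrium problem; Hadamard manifold; Pseudomonotone bifunction; Extragradient method; Ideal boundary; Busemann function

**Abstract.** We remove the solvability assumption from the convergence theorem of Tan, Qin and Yao for their first adaptive extragradient algorithm. The bifunction is pseudomonotone, of Lipschitz type, upper semicontinuous in its first variable, and convex and lower semicontinuous in its second. After a restart rule is added, the iterates converge in the cone compactification of every finite-dimensional Hadamard manifold. If a solution exists, there are finitely many restarts and the limit is a solution. Otherwise the limit is a solution at infinity. The rule searches finite nets of directions, and we claim no efficiency for it. For the algorithm without restarts, we prove that the iterates of an unsolvable problem tend to infinity when the manifold is real analytic or negatively curved. If the curvature is bounded above by a negative constant, they converge to the unique solution at infinity, with a computable error bound.

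## 1. Introduction

This paper studies the extragradient method for equilibrium problems that are not known to have a solution. Let $C$ be a nonempty closed convex subset of a finite-dimensional Hadamard manifold $\mathcal M$, and let $f:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem (EP) is to

$$\text{find } s^*\in C \text{ such that } f(s^*,y)\ge0\quad(\forall y\in C).\tag{1.1}$$

Its solution set is denoted by $\Omega$. Convergence theorems usually assume that $\Omega\neq\emptyset$. In applications such as operator scaling, however, unsolvable instances occur, and the direction in which an algorithm diverges carries information [2]. The natural substitute for a solution is then a point $\zeta$ at infinity such that $f(x,\cdot)\le0$ along the ray from each $x\in C$ to $\zeta$. We call it an *ideal solution*. In convex minimization, the ideal solutions are the limits at infinity of minimizing sequences.

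We first recall the situation in linear spaces. Korpelevich's method [3] was extended to equilibrium problems by Quoc et al. [4] and given adaptive step sizes by Hieu et al. [5]. Recession directions, the linear form of ideal solutions, appear in the existence theory of Flores-Bazán [6]. Wang et al. [7] gave a modified extragradient method for variational inequalities whose iterates tend to infinity exactly when there is no solution. Convergence in direction is more delicate. It holds for nonexpansive maps with nonzero minimal displacement (Pazy [8]) and in further cases found by Bauschke et al. [9]. But Ryu [10] showed that it can fail for the proximal point method applied to a convex function on $\mathbb R^2$.

On Hadamard manifolds, problem (1.1) was introduced by Colao et al. [11], and Cruz Neto et al. [12] gave an extragradient method for it. Tan, Qin and Yao [1, Theorem 3.1] proved convergence with adaptive nonmonotone step sizes for pseudomonotone bifunctions of Lipschitz type, provided that $\Omega\ne\emptyset$. Later work treats other regularizations [13] and strongly quasiconvex bifunctions [14], and again concerns convergence to a point of $C$.

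Without solutions, the closest results are about nonexpansive maps and convex functions. Całka [15] proved that an unbounded orbit of a nonexpansive map on a proper metric space tends to infinity. Beardon [16] and Karlsson [17] obtained convergence to a boundary point under hyperbolicity assumptions. Hirai and Sakabe [2] proved boundary convergence of gradient descent on any Hadamard manifold, for smooth convex functions whose gradient norm is bounded away from zero. Ohta [18] treated proximal steps for unbounded convex functions on Gromov hyperbolic spaces. A pseudomonotone problem provides neither an objective function nor a nonexpansive iteration.

Our main result, Theorem 3.1, needs no solvability, no hyperbolicity and no lower bound on a residual. We add a restart rule to Algorithm 3.1 of [1], keeping its two convex subproblems per iteration. Under the remaining assumptions of [1], the whole sequence converges to a solution if one exists, and to an ideal solution otherwise. In the first case the method eventually coincides with that of [1]. We know of no earlier algorithm with this guarantee, even for convex minimization in the plane, and Ryu's example shows that some modification is necessary. We also analyze the unmodified algorithm on real analytic and on negatively curved manifolds (Theorem 3.2).

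Three ingredients are borrowed. The one-step estimate is that of [1]. Invariant horoballs are the classical tool of Denjoy–Wolff theory [16,17]. The selection of an infinite branch of a tree is the argument of König's lemma. The main new ingredient is a test that uses only distances between iterates: directions near an ideal solution always pass it, and limits of directions that pass at increasing distances are ideal solutions.

Section 2 collects the geometric tools. Section 3 presents the algorithms and the convergence theorems. Section 4 gives an error bound and a linear rate in negative curvature. Section 5 contains examples, and Section 6 concludes.

## 2. Theoretical framework

The standard facts in this section can be found in [19, Part II] and [20,21].

### 2.1. Hadamard manifolds and their ideal boundary

Fix $o\in\mathcal M$. We write $[x,y]$ for a geodesic segment and $B(x,r)$ for a closed ball. Closed balls are compact and convex. If $K$ is nonempty, closed and convex, then $\operatorname{dist}(\cdot,K)$ is convex, and the point $q\in K$ nearest to $x$ satisfies

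$$d^2(x,z)\ge d^2(x,q)+d^2(q,z)\quad(\forall z\in K).\tag{2.1}$$

Since $\exp_o^{-1}$ is $1$-Lipschitz,

$$\angle_o(y,z)\le \frac{2\,d(y,z)}{d(o,y)}\quad\text{if } z\ne o \text{ and } d(y,z)\le d(o,y).\tag{2.2}$$

The *ideal boundary* $\mathcal M(\infty)$ consists of the classes of unit speed rays that stay at bounded distance from each other. Let $\gamma_{x,\zeta}:\mathbb R\to\mathcal M$ be the unit speed geodesic with $\gamma_{x,\zeta}(0)=x$ whose forward ray represents $\zeta$.

The space $\overline{\mathcal M}=\mathcal M\cup\mathcal M(\infty)$ is compact and metrizable in the *cone topology*. In this topology, points $p_j\in\mathcal M$ converge to $\zeta\in\mathcal M(\infty)$ if and only if $d(o,p_j)\to\infty$ and $\angle_o(p_j,\zeta)\to0$. The segments $[x,p_j]$ then converge to the ray $\gamma_{x,\zeta}$ for every $x$.

The *Busemann function*

$$b_\zeta(x)=\lim_{u\to\infty}\big(d(x,\gamma_{o,\zeta}(u))-u\big)$$

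is convex, $1$-Lipschitz and $C^1$. It satisfies

$$b_\zeta(o)=0,\qquad \operatorname{grad}b_\zeta(x)=-\gamma_{x,\zeta}'(0),\qquad b_\zeta(\gamma_{x,\zeta}(u))=b_\zeta(x)-u .$$

We call $\mathcal M$ a *visibility manifold* if any two distinct ideal points are joined by a geodesic. This holds when the sectional curvature is at most $-a^2<0$.

The next lemma is used only for the algorithm without restarts.

**Lemma 2.1.** *Suppose that $\mathcal M$ has a real analytic metric or negative sectional curvature. If $b_\zeta$ is constant on a path $\bigcup_{k\ge0}[x_k,x_{k+1}]$, then it is constant on the closed convex hull of the path.*

**Proof.** Let $[x,y]$ be an edge with $x\ne y$. Both $\gamma_{x,\zeta}$ and $\gamma_{y,\zeta}$ are orthogonal to it. The function $h(u)=d^2(\gamma_{x,\zeta}(u),\gamma_{y,\zeta}(u))$ is smooth, convex and bounded on $[0,\infty)$. By the first variation formula, $h'(0)=0$. Hence $h$ is constant on $[0,\infty)$.

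In negative curvature the second variation formula gives $h''(0)>0$. So there is no such edge, and the path is a single point.

In the analytic case $h$ is analytic, hence constant on $\mathbb R$. Thus all the geodesics $\gamma_{x_k,\zeta}$ have the same backward end $\zeta'$, and $\operatorname{grad}b_{\zeta'}=-\operatorname{grad}b_\zeta$ at every vertex. Along each edge, the convex function $b_{\zeta'}$ has zero derivative at both ends. It is therefore constant on the path.

On the closed convex hull, neither $b_\zeta$ nor $b_{\zeta'}$ exceeds its value at $x_0$. Their sum is convex and has zero gradient at $x_0$, so it is minimal there. Both functions are therefore constant on the hull. □

### 2.2. Convex analysis

Let $\phi:C\to\mathbb R$ be convex and lower semicontinuous, and let $\lambda>0$. The point

$$x^+=\operatorname{prox}_{\lambda\phi}(x)=\operatorname*{arg\,min}_{y\in C}\Big\{\lambda\phi(y)+\tfrac12d^2(x,y)\Big\}$$

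exists and is unique. For every $y\in C$ it satisfies

$$2\lambda\big(\phi(y)-\phi(x^+)\big)\ge2\big\langle\exp^{-1}_{x^+}x,\exp^{-1}_{x^+}y\big\rangle\ge d^2(x,x^+)+d^2(x^+,y)-d^2(x,y).\tag{2.3}$$

**Lemma 2.2.** *Let $p_j\in C$ converge to $\zeta\in\mathcal M(\infty)$, with $\sup_j\phi(p_j)<\infty$.*

*(i) For $y\in C$ and $u\ge0$, we have $\gamma_{y,\zeta}(u)\in C$ and $\phi(\gamma_{y,\zeta}(u))\le\phi(y)$.*

*(ii) The function $b_\zeta$ is nonincreasing along the segment from $x$ to $x^+=\operatorname{prox}_{\lambda\phi}(x)$.*

**Proof.** (i) Put $D_j=d(y,p_j)$. For large $j$, let $y_j\in[y,p_j]$ be at distance $u$ from $y$. Then $y_j\to\gamma_{y,\zeta}(u)$ and

$$\phi(y_j)\le(1-u/D_j)\phi(y)+(u/D_j)\phi(p_j).$$

The claim follows since $C$ is closed and $\phi$ is lower semicontinuous.

(ii) Take $y=\gamma_{x^+,\zeta}(1)$ in (2.3). By (i), $\langle\exp^{-1}_{x^+}x,\operatorname{grad}b_\zeta(x^+)\rangle\ge0$. By convexity, $b_\zeta$ is nondecreasing from $x^+$ to $x$. □

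**Definition 2.1.** A point $\zeta\in\mathcal M(\infty)$ is an *ideal solution* of EP (1.1) if

$$\gamma_{x,\zeta}(u)\in C\quad\text{and}\quad f\big(x,\gamma_{x,\zeta}(u)\big)\le0\qquad(\forall x\in C)(\forall u\ge0).$$

The set of ideal solutions is denoted by $\Omega_\infty$.

## 3. Main results

Let $o=s_0\in C$ be the initial point. The restart points are arranged in a tree that does not depend on $f$.

For $k\ge1$, choose a finite subset $G_k$ of the compact set $\{y\in C:d(o,y)=k^3\}$ such that every point of this set is within distance $1$ of $G_k$. If the set is empty, so is $G_k$. A *node of depth $k$* is a string $(y_1,\dots,y_k)$ with

$$y_i\in G_i\quad(1\le i\le k),\qquad \angle_o(y_i,y_{i+1})\le4i^{-3}\quad(1\le i<k).$$

Its *center* is $y_k$ and its *radius* is $\rho_k=5k^2$. Its *children* are the nodes of depth $k+1$ that extend it. The *root* is the empty string. It has depth $0$, center $o$, and an arbitrary radius $\rho_0\in(0,\infty)$.

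---

**Algorithm 3.1**

**Initialization.** Choose $\tau_0>0$, $\delta\in(0,1)$ and $\chi\in(0,2/(1+\delta))$, and sequences $\{\xi_n\}$, $\{\sigma_n\}$ as in (C3) below. The current node is the root, the waiting list is empty, and restarts are enabled. For $n=0,1,\dots$ proceed as follows.

**Step 1.** Compute

$$t_n=\operatorname{prox}_{\tau_nf(s_n,\cdot)}(s_n),\qquad z_n=\operatorname{prox}_{\chi\tau_nf(t_n,\cdot)}(s_n).$$

With $\Delta_n=f(s_n,z_n)-f(s_n,t_n)-f(t_n,z_n)$, put

$$\hat\tau_n=\begin{cases}\min\Big\{\dfrac{\delta\,d(s_n,t_n)\,d(t_n,z_n)}{\Delta_n},\ \xi_n\tau_n+\sigma_n\Big\},&\Delta_n>0,\\[2mm] \xi_n\tau_n+\sigma_n,&\text{otherwise.}\end{cases}$$

**Step 2.** Let the current node have depth $k$ and center $y$. If $d(z_n,y)\le\rho_k$, or if restarts are disabled, set $s_{n+1}=z_n$ and $\tau_{n+1}=\hat\tau_n$, and skip Steps 3 and 4.

**Step 3.** The current node *passes* if $d(o,z_n)\ge k^3+k$. In that case, put its children at the front of the waiting list, in any order.

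**Step 4.** If the list is nonempty, *restart*: remove its first node and make it current. Let $s_{n+1}$ be the center of this node and set $\tau_{n+1}=\min\{\hat\tau_n,1/k'\}$, where $k'$ is its depth. If the list is empty, disable restarts permanently and set $s_{n+1}=z_n$, $\tau_{n+1}=\hat\tau_n$.

---

We use the following conditions, labeled as in [1].

- **(A1)** $f(x,x)=0$, and $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$.
- **(A2)** There is $L>0$ such that $f(x,z)-f(x,y)-f(y,z)\le L\,d(x,y)\,d(y,z)$ for all $x,y,z\in C$.
- **(A3)** Each $f(x,\cdot)$ is convex and lower semicontinuous.
- **(A4)** Each $f(\cdot,y)$ is upper semicontinuous.
- **(C1)** $C$ is nonempty, closed and convex.
- **(C3)** $\xi_n\ge1$, $\sigma_n\ge0$, $\sum(\xi_n-1)<\infty$ and $\sum\sigma_n<\infty$.

They are in force throughout Sections 3 and 4. Condition (C2) of [1], namely $\Omega\neq\emptyset$, is not assumed. The lower semicontinuity in (A3) is implied by the subdifferentiability required in [1].

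**Remark 3.1.** Step 1 is the iteration of [1, Algorithm 3.1]. The other steps do not evaluate $f$, and no step uses $L$. The iterations during which a given node is current form its *stage*. Each node has at most one stage.

We begin with two facts about the bifunction. The first part of the next lemma is Ky Fan's inequality in this setting (cf. [11]); we include a proof for completeness.

**Lemma 3.1.** *Every nonempty compact convex set $K\subset C$ contains a point $p$ with $f(p,y)\ge0$ and $f(y,p)\le0$ for all $y\in K$. Moreover, $\Omega\cup\Omega_\infty\ne\emptyset$.*

**Proof.** By (A1), it suffices to obtain $f(p,\cdot)\ge0$ on $K$. Suppose there is no such $p$. By (A4) and compactness, finitely many relatively open sets $\{x\in K:f(x,y_i)<0\}$, with $y_i\in K$, cover $K$. Regard a subordinate partition of unity as a continuous map $\alpha$ from $K$ to a simplex.

For $\mu$ in the simplex, let $m(\mu)$ be the minimizer of $\sum_i\mu_id^2(\cdot,y_i)$ on $K$. It is unique, and hence continuous in $\mu$. Brouwer's theorem gives $\mu=\alpha(m(\mu))$. Put $x=m(\mu)$. Then $\kappa=\max_{\mu_i>0}f(x,y_i)<0$.

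The closed convex set $\{y\in K:f(x,y)\le\kappa\}$ contains every $y_i$ with $\mu_i>0$. By (2.1), projecting $x$ onto it increases none of the distances to these points. So it contains $x$, contrary to $f(x,x)=0$.

Now let $p_j$ be such a point for $K=C\cap B(o,j)$, and take a subsequence that converges in $\overline{\mathcal M}$. A finite limit lies in $\Omega$ by (A4). An ideal limit lies in $\Omega_\infty$ by Lemma 2.2(i), applied to each $f(x,\cdot)$. □

**Remark 3.2.** An ideal point $\zeta$ lies in $\Omega_\infty$ if and only if it is the limit of points $q_j\in C$ with $f(x,q_j)\le0$ for all $x\in C\cap B(o,j)$. Sufficiency follows from Lemma 2.2(i). For necessity, move the points $p_j$ above far enough along their rays to $\zeta$, and use Lemma 2.2(i) again. In particular, if $f(x,y)=g(y)-g(x)$, the ideal solutions are the limits at infinity of minimizing sequences of $g$.

**Lemma 3.2.** *(i) For each $x\in C$ there is $A_x>0$ such that $f(t,x)\le A_x(1+d(x,t))^2$ for all $t\in C$.*

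*(ii) If $a$ and $s$ range over a bounded subset of $C$, and $\lambda>0$ is bounded above, then $\operatorname{prox}_{\lambda f(a,\cdot)}(s)$ stays in a bounded set.*

**Proof.** By (A4), $m_x=\max\{f(u,x):u\in C\cap B(x,1)\}$ is finite and nonnegative. Let $a,t\in C$ with $d(x,t)\ge1$, and let $u\in[x,t]$ satisfy $d(x,u)=1$. Convexity and (A2) give

$$f(a,x)-f(a,t)\le d(x,t)\big(f(a,x)-f(a,u)\big)\le d(x,t)\big(m_x+L+L\,d(a,x)\big).\tag{3.1}$$

Taking $a=t$ proves (i) with $A_x=m_x+L$; when $d(x,t)<1$, use $f(t,x)\le m_x$.

For (ii), let $t=\operatorname{prox}_{\lambda f(a,\cdot)}(s)$ and suppose that $d(o,t)\ge1$. By (2.3) and (3.1),

$$d^2(o,t)\le d^2(o,s)+2\lambda\,d(o,t)\big(m_o+L+L\,d(a,o)\big).$$

This bounds $d(o,t)$. □

Define $e_n\ge0$ by $e_n^2=d^2(s_n,t_n)+d^2(t_n,z_n)$. Estimate (3.2) below follows the proof of [1, Lemma 3.2], but now the step sizes may tend to zero.

**Lemma 3.3.** *The step sizes are positive and converge to some $\tau\ge0$. There are $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $y\in C$,*

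$$d^2(z_n,y)\le d^2(s_n,y)-c\,e_n^2+2\chi\tau_nf(t_n,y),\tag{3.2}$$

$$f(t_n,y)\ge-(L+1/\tau_n)\,e_n\,d(t_n,y),\tag{3.3}$$

$$c\,e_n\le2\,d(s_n,z_n).\tag{3.4}$$

**Proof.** By (A2), $\hat\tau_n\ge\min\{\tau_n,\delta/L\}$, so the step sizes are positive. Since $\tau_{n+1}\le\xi_n\tau_n+\sigma_n$, the sequence $\tau_n/\prod_{i<n}\xi_i+\sum_{i\ge n}\sigma_i$ is nonincreasing. By (C3), $\tau_n$ converges.

Put $\delta_n=\min\{L\tau_n,\ \delta\tau_n/\tau_{n+1}\}$. Whether $\tau=0$ or $\tau>0$, we have $\limsup\delta_n\le\delta$. From (A2) and $\tau_{n+1}\le\hat\tau_n$,

$$2\tau_n\Delta_n\le2\delta_n\,d(s_n,t_n)\,d(t_n,z_n)\le\delta_ne_n^2 .$$

Two applications of (2.3) give

$$2\chi\tau_n\big(f(t_n,y)-f(t_n,z_n)\big)\ge d^2(s_n,z_n)+d^2(z_n,y)-d^2(s_n,y),$$

$$2\chi\tau_n\big(f(s_n,z_n)-f(s_n,t_n)\big)\ge\chi\big(e_n^2-d^2(s_n,z_n)\big).$$

Add them and use $d^2(s_n,z_n)\le2e_n^2$. This yields (3.2) with $c$ replaced by $\chi(1-\delta_n)-2\max\{\chi-1,0\}$. The lower limit of this coefficient is at least $\min\{\chi(1-\delta),\,2-\chi-\chi\delta\}>0$, which proves (3.2).

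By (A2) and the first inequality in (2.3),

$$f(t_n,y)\ge f(s_n,y)-f(s_n,t_n)-L\,d(s_n,t_n)\,d(t_n,y)\ge-(L+1/\tau_n)\,d(s_n,t_n)\,d(t_n,y).$$

This gives (3.3). Finally, (3.2) with $y=t_n$ gives

$$c\,e_n^2\le d^2(s_n,t_n)-d^2(z_n,t_n)\le2e_n\,d(s_n,z_n),$$

and (3.4) follows. □

**Lemma 3.4.** *Suppose that $s_{n+1}=z_n$ and $\tau_{n+1}=\hat\tau_n$ for all large $n$. Then $\tau>0$. If, in addition, $\{s_n\}$ is bounded or $\Omega\neq\emptyset$, then $\{s_n\}$ converges to a point of $\Omega$.*

**Proof.** The inequality $\hat\tau_n\ge\min\{\tau_n,\delta/L\}$ gives $\tau>0$. If $s^*\in\Omega$, then $f(t_n,s^*)\le0$, so $d(s_n,s^*)$ is eventually nonincreasing by (3.2). We may therefore assume that $\{s_n\}$ is bounded.

By (3.4), $\{t_n\}$ is bounded too. Lemma 3.1 provides $p\in C$ with $f(t_n,p)\le0$ for all $n$. Then (3.2) gives $\sum e_n^2<\infty$. By (3.3) and (A4), any cluster point $s^*$ of $\{s_n\}$ belongs to $\Omega$. Since $d(s_n,s^*)$ is eventually nonincreasing, $s_n\to s^*$. □

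The case $\Omega\ne\emptyset$ of Lemma 3.4 is [1, Theorem 3.1]. We next show that the test in Step 3 never discards an ideal solution.

**Lemma 3.5.** *If $\Omega_\infty\ne\emptyset$, then restarts are never disabled.*

**Proof.** Let $\zeta\in\Omega_\infty$ and $\gamma=\gamma_{o,\zeta}$. For each $k\ge1$, choose $y_k\in G_k$ with $d(y_k,\gamma(k^3))\le1$. By (2.2), $\angle_o(y_k,\zeta)\le2k^{-3}$. Hence every string $v_k=(y_1,\dots,y_k)$ is a node. Let $v_0$ be the root.

We claim that $v_k$ passes if Step 3 is reached during its stage. This is clear for $k=0$. Let $k\ge1$, and let $n$ be the iteration at which Step 3 is reached. The stage starts at $y_k$, and Lemma 2.2(ii) applies to every function $f(t,\cdot)$. Therefore

$$b_\zeta(z_n)\le b_\zeta(y_k)\le1-k^3 .$$

The point of the convex set $\{b_\zeta\le1-k^3\}$ nearest to $o$ is $q=\gamma(k^3-1)$. Since $d(q,y_k)\le2$ and $d(z_n,y_k)>5k^2$, we have $d(q,z_n)\ge3k^2$. By (2.1),

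$$d^2(o,z_n)\ge(k^3-1)^2+9k^4\ge(k^3+k)^2 .$$

This proves the claim.

By induction on the stages, some $v_k$ is on the waiting list each time Step 4 is reached. □

**Theorem 3.1.** *Let $\mathcal M$ be any finite-dimensional Hadamard manifold, and assume (A1)–(A4), (C1) and (C3). Then the sequence $\{s_n\}$ generated by Algorithm 3.1 converges in $\overline{\mathcal M}$. More precisely:*

*(i) If $\Omega\ne\emptyset$, there are finitely many restarts and $\{s_n\}$ converges to a point of $\Omega$.*

*(ii) If $\Omega=\emptyset$, there are infinitely many restarts and $\{s_n\}$ converges to a point of $\Omega_\infty$. Moreover, for each $x\in C$, we have $f(x,t_n)\le0$ for infinitely many $n$.*

**Proof.** We distinguish two cases according to the number of restarts.

*Case 1: finitely many restarts.* Then $s_{n+1}=z_n$ and $\tau_{n+1}=\hat\tau_n$ for all large $n$. If restarts are never disabled, the iterates eventually remain in the ball of the last node, so they are bounded. If restarts are disabled, then $\Omega_\infty=\emptyset$ by Lemma 3.5, so $\Omega\ne\emptyset$ by Lemma 3.1. In both situations, Lemma 3.4 shows that $\{s_n\}$ converges to a point of $\Omega$.

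*Case 2: infinitely many restarts.* Every stage is finite, and there are finitely many nodes of each depth. Hence the depth of the current node tends to infinity. Step 4 gives $\liminf\tau_n=0$, so $\tau_n\to0$ by Lemma 3.3.

We first construct the limit. A node with infinitely many visited descendants has passed, and one of its finitely many children also has infinitely many visited descendants. Starting from the root, we obtain a branch $v_k=(y_1,\dots,y_k)$, $k\ge1$, of such nodes.

Children are placed at the front of the list. Therefore, once the search leaves the subtree of a node, it never returns to that subtree. It follows that every node visited after $v_k$ is a descendant of $v_k$.

Put $\varepsilon_k=\sum_{i\ge k}4i^{-3}$. The directions of the points $y_k$ at $o$ form a Cauchy sequence. Thus $y_k\to\zeta$ for some $\zeta\in\mathcal M(\infty)$, and $\angle_o(y_k,\zeta)\le\varepsilon_k$.

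Suppose that the node current at iteration $n$ is a descendant of $v_k$, with depth $j\ge6$ and center $y$. Then $\angle_o(y,y_k)\le\varepsilon_k$ and $d(s_n,y)\le5j^2$. By (2.2),

$$d(o,s_n)\ge j^3-5j^2,\qquad\angle_o(s_n,\zeta)\le\frac{10}{j}+2\varepsilon_k .$$

Letting $n\to\infty$ and then $k\to\infty$, we obtain $s_n\to\zeta$.

We now identify the limit. Fix $x\in C$. Take $k>2d(o,x)$ so large that the stage of $v_k$ begins after $n_0$. This stage starts at $y_k$, where

$$d(y_k,x)\le k^3+d(o,x).$$

Since $v_k$ passes, the last point $z$ computed in the stage satisfies

$$d(z,x)\ge k^3+k-d(o,x)>d(y_k,x).$$

So some iteration $n=n(k)$ of this stage has $d(z_n,x)>d(s_n,x)$. By (3.2),

$$c\,e_n^2<2\chi\tau_nf(t_n,x).\tag{3.5}$$

In particular $f(t_n,x)>0$. By (A1), this implies both $x\notin\Omega$ and

$$f(x,t_{n(k)})\le0.\tag{3.6}$$

Put $\theta_k=(2\chi\tau_{n(k)}A_x/c)^{1/2}$, which tends to $0$. Inequality (3.5) and Lemma 3.2(i) give

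$$e_{n(k)}\le\theta_k\big(1+d(x,t_{n(k)})\big)\le\theta_k\big(1+d(x,o)+k^3+5k^2+e_{n(k)}\big).$$

Hence $e_{n(k)}/k^3\to0$, and so $d(t_{n(k)},y_k)/k^3\to0$. By (2.2), $t_{n(k)}\to\zeta$.

Now (3.6) and Lemma 2.2(i), with $\phi=f(x,\cdot)$ and $y=x$, show that the ray from $x$ to $\zeta$ lies in $C$ and that $f(x,\cdot)\le0$ on it. Since $x$ was arbitrary, $\Omega=\emptyset$ and $\zeta\in\Omega_\infty$.

Case 1 forces $\Omega\ne\emptyset$ and Case 2 forces $\Omega=\emptyset$. This proves (i) and (ii). □

**Remark 3.3.** When $\Omega\neq\emptyset$, a tail of the sequence is generated by [1, Algorithm 3.1]. The $R$-linear convergence under strong pseudomonotonicity [1, Theorem 4.3] is therefore retained.

Suppose also that $\tau_n\le\delta/L$ for all $n$, so that (3.2) holds with $n_0=0$. Put $D=\operatorname{dist}(o,\Omega)$. Then $d(o,z_n)\le k^3+2D$ throughout any stage of depth $k$. Hence no restart occurs if $\rho_0\ge2D$, and in any case no node of depth greater than $2D+1$ is visited. The number of nodes up to that depth can, however, be exponential in the dimension.

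We turn to the method without restarts, which is exactly Algorithm 3.1 of [1].

---

**Algorithm 3.2**

Choose $s_0,\tau_0,\delta,\chi,\{\xi_n\},\{\sigma_n\}$ as in Algorithm 3.1. For every $n$, perform Step 1 and set $s_{n+1}=z_n$ and $\tau_{n+1}=\hat\tau_n$.

---

Lemmas 3.3 and 3.4 apply to this algorithm with the same proofs. They show that $\{s_n\}$ is unbounded when $\Omega=\emptyset$, but they do not prevent it from returning to a bounded set infinitely often. The next theorem excludes such returns. Its analytic case covers Euclidean spaces, hyperbolic spaces, positive definite matrices with the affine-invariant metric, and their products.

**Theorem 3.2.** *Assume (A1)–(A4), (C1) and (C3), and let $\mathcal M$ have a real analytic metric or negative sectional curvature. If $\Omega=\emptyset$, then the sequence generated by Algorithm 3.2 satisfies $d(o,s_n)\to\infty$. If $\mathcal M$ is also a visibility manifold, then $\Omega_\infty$ is a single point and $\{s_n\}$ converges to it.*

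**Proof.** Suppose that a subsequence $\{s_{n_j}\}$ is bounded. By Lemma 3.2(ii) and a diagonal argument, we may assume that

$$s_{n_j+k}\to x_k\in C,\qquad t_{n_j+k}\to w_k\in C\qquad(\forall k\ge0).$$

Put $\bar e_k^{\,2}=d^2(x_k,w_k)+d^2(w_k,x_{k+1})$. Since $\tau>0$, (3.2), (3.3) and (A4) give, for all $y\in C$,

$$d^2(x_{k+1},y)\le d^2(x_k,y)-c\,\bar e_k^{\,2}+2\chi\tau f(w_k,y),\tag{3.7}$$

$$f(w_k,y)\ge-(L+1/\tau)\,\bar e_k\,d(w_k,y).\tag{3.8}$$

Let $N$ be the closed convex hull of $\{x_k:k\ge0\}$.

Take any $\zeta\in\Omega_\infty$. By Lemma 2.2(ii), $b_\zeta$ is nonincreasing along the polygonal path through $s_0,s_1,\dots$. Its values along this path converge to $b_\zeta(x_0)$, because $s_{n_j}\to x_0$. So $b_\zeta$ equals $b_\zeta(x_0)$ on every segment $[x_k,x_{k+1}]$. By Lemma 2.1,

$$b_\zeta\text{ is constant on }N\qquad(\forall\zeta\in\Omega_\infty).\tag{3.9}$$

We construct an ideal solution that violates (3.9). For $i,n\ge1$, apply Lemma 3.1 to the closed convex hull of

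$$\big(C\cap B(x_0,i)\big)\cup\{w_0,\dots,w_{n-1}\},$$

and call the resulting point $p_{i,n}$. Summing (3.7) gives

$$d^2(x_n,p_{i,n})+c\sum_{k<n}\bar e_k^{\,2}\le d^2(x_0,p_{i,n}).\tag{3.10}$$

For fixed $i$, the right-hand side is unbounded in $n$. Otherwise $\{x_k\}$ would be bounded and $\bar e_k\to0$, and by (3.8) and (A4) a cluster point of $\{w_k\}$ would lie in $\Omega$. So we can choose $n=n(i)$ such that $p_i=p_{i,n(i)}$ satisfies $D_i=d(x_0,p_i)\ge2i$.

By the convexity of $\operatorname{dist}(\cdot,N)$,

$$\operatorname{dist}(p_i,N)\le\max\Big\{i,\ \max_{k<n(i)}\bar e_k\Big\}.$$

If the maximum equals $i$, then $\operatorname{dist}(p_i,N)\le D_i/2$. Otherwise (3.10) and $x_{n(i)}\in N$ give $(1+c)\operatorname{dist}^2(p_i,N)\le D_i^2$. In both cases,

$$\operatorname{dist}(p_i,N)\le\theta D_i,\qquad\theta=\max\{1/2,(1+c)^{-1/2}\}<1 .$$

Pass to a subsequence with $p_i\to\zeta\in\mathcal M(\infty)$. For each $x\in C$ we have $f(x,p_i)\le0$ for large $i$, so $\zeta\in\Omega_\infty$ by Lemma 2.2(i).

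By convexity, the point of $[x_0,p_i]$ at distance $1$ from $x_0$ is within distance $\theta$ of $N$. Hence $\operatorname{dist}(\gamma_{x_0,\zeta}(1),N)\le\theta$. On the other hand, $b_\zeta$ is $1$-Lipschitz and $b_\zeta(\gamma_{x_0,\zeta}(1))=b_\zeta(x_0)-1$. By (3.9), that distance is at least $1$. This contradiction proves that $d(o,s_n)\to\infty$.

Now let $\mathcal M$ be a visibility manifold. Take any $\zeta\in\Omega_\infty$, which exists by Lemma 3.1, and any cluster point $\eta\in\mathcal M(\infty)$ of $\{s_n\}$. We have $b_\zeta(s_n)\le0$. By Lemma 2.2(i), applied to $b_\zeta$ on all of $\mathcal M$, this function is nonincreasing along every ray to $\eta$. If $\eta\neq\zeta$, it would increase along a geodesic from $\zeta$ to $\eta$. Thus $\eta=\zeta$, which proves both remaining assertions. □

## 4. Error bounds and linear convergence in negative curvature

In this section the sectional curvature of $\mathcal M$ is at most $-a^2$, where $a>0$, and $\{s_n\}$ is generated by Algorithm 3.2. When $\Omega=\emptyset$, Theorem 3.2 shows that $\{s_n\}$ converges to the unique ideal solution $\zeta$. Put

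$$\Pi_n=\prod_{k<n}\frac1{\cosh\big(a\,d(s_k,s_{k+1})\big)} .$$

### 4.1. A global error bound at infinity

**Theorem 4.1.** *Assume (A1)–(A4), (C1), (C3), curvature at most $-a^2$, and $\Omega=\emptyset$. For every $n$ with $s_n\ne o$,*

$$\sin^2\frac{\angle_o(s_n,\zeta)}2\le e^{-a\,d(o,s_n)}\,\Pi_n\le\Pi_n^2 .$$

*The middle term tends to zero.*

**Proof.** Let $x\ne y$, $D=d(x,y)$ and $\vartheta=\angle_x(y,\zeta)$. Comparison with the plane of curvature $-a^2$ gives, for $u>0$,

$$\cosh\big(a\,d(y,\gamma_{x,\zeta}(u))\big)\ge\cosh(aD)\cosh(au)-\sinh(aD)\sinh(au)\cos\vartheta .$$

Multiplying by $2e^{-au}$ and letting $u\to\infty$, we get

$$e^{a(b_\zeta(y)-b_\zeta(x))}\ge\cosh(aD)-\sinh(aD)\cos\vartheta\ge e^{aD}\sin^2(\vartheta/2).\tag{4.1}$$

For $x=s_{k+1}$ and $y=s_k$, Lemma 2.2(ii) gives $\cos\vartheta\le0$. Hence

$$e^{a(b_\zeta(s_k)-b_\zeta(s_{k+1}))}\ge\cosh\big(a\,d(s_k,s_{k+1})\big),$$

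which also holds if $s_k=s_{k+1}$. Multiplying over $k<n$ yields

$$e^{-a\,d(o,s_n)}\le e^{a\,b_\zeta(s_n)}\le\Pi_n.\tag{4.2}$$

Both inequalities of the theorem now follow from (4.2) and from (4.1) with $x=o$, $y=s_n$. The last assertion follows from Theorem 3.2. □

### 4.2. Linear convergence

**Theorem 4.2.** *Assume (A1)–(A4), (C1), (C3) and curvature at most $-a^2$. Suppose there is $\beta>0$ such that each $x\in C$ admits $y\in C\setminus\{x\}$ with $f(x,y)\le-\beta\,d(x,y)$. Then $\Omega=\emptyset$, and both $\angle_o(s_n,\zeta)$ and $e^{-d(o,s_n)}$ tend to zero $R$-linearly.*

**Proof.** Clearly $\Omega=\emptyset$. By (3.3), $e_n\ge\beta/(L+1/\tau_n)$ for $n\ge n_0$. Since $\tau>0$, (3.4) gives $h>0$ with $d(s_n,s_{n+1})\ge h$ for all $n\ge n_0$. Thus $\Pi_n\le\cosh(ah)^{-(n-n_0)}$. Now apply Theorem 4.1 and (4.2). □

## 5. Examples

**Example 5.1 (restarts cannot be omitted in general).** Ryu [10, Section 3] constructed a convex function $g:\mathbb R^2\to\mathbb R$ whose proximal iterates from the origin tend to infinity without converging in direction. Let $C=\mathbb R^2$ and $f(x,y)=g(y)-g(x)$. Conditions (A1)–(A4) hold, and $\Delta_n=0$ for all $n$.

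Take $s_0=0$, $\chi=\tau_0=\xi_n=1$ and $\sigma_n=0$. Algorithm 3.2 produces Ryu's sequence, so it does not converge in $\overline{\mathbb R^2}$. By Theorem 3.1(ii), Algorithm 3.1 converges to a recession direction of $g$, and $\liminf g(t_n)=\inf g$.

**Example 5.2 (problems that need not be monotone).** Let $g$ be a convex Lipschitz function on $C=\mathcal M$ with no minimizer, and let $\psi$ be a positive Lipschitz function. Put

$$f(x,y)=\psi(x)\big(g(y)-g(x)\big).$$

Conditions (A1), (A3) and (A4) are immediate. Condition (A2) follows from

$$f(x,z)-f(x,y)-f(y,z)=\big(\psi(x)-\psi(y)\big)\big(g(z)-g(y)\big).$$

Here $\Omega=\emptyset$, and $f$ is not monotone in general. Theorem 3.1 applies on every Hadamard manifold. If the curvature is at most $-a^2$, $g$ is a Busemann function and $\inf\psi>0$, then Theorem 4.2 applies with $\beta=\inf\psi$.

## 6. Conclusions

With a restart rule, the first adaptive extragradient algorithm of [1] converges in the compactification of every finite-dimensional Hadamard manifold. The assumptions are those of [1] without solvability, and the limit is a solution whenever one exists. For unsolvable problems, the original algorithm tends to infinity on real analytic and on negatively curved manifolds. It converges to the ideal solution when such a manifold also has the visibility property.

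Three questions remain. Theorem 3.1 gives no rate for unsolvable problems, and it would be useful to replace its search by a cheaper rule. We do not know whether the escape to infinity in Theorem 3.2 holds on every smooth Hadamard manifold. Finally, the other two algorithms of [1] are not treated here.

## References

[1] B. Tan, X. Qin, J.-C. Yao, Extragradient algorithms for solving equilibrium problems on Hadamard manifolds, Appl. Numer. Math. 201 (2024) 187–216.

[2] H. Hirai, K. Sakabe, Gradient descent for unbounded convex functions on Hadamard manifolds and its applications to scaling problems, arXiv:2404.09746.

[3] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Èkon. Mat. Metody 12 (1976) 747–756.

[4] T.D. Quoc, L.D. Muu, V.H. Nguyen, Extragradient algorithms extended to equilibrium problems, Optimization 57 (2008) 749–776.

[5] D.V. Hieu, P.K. Quy, L.V. Vy, Explicit iterative algorithms for solving equilibrium problems, Calcolo 56 (2019) 11.

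[6] F. Flores-Bazán, Existence theorems for generalized noncoercive equilibrium problems: the quasi-convex case, SIAM J. Optim. 11 (2000) 675–690.

[7] Y.J. Wang, N.H. Xiu, J.Z. Zhang, Modified extragradient method for variational inequalities and verification of solution existence, J. Optim. Theory Appl. 119 (2003) 167–183.

[8] A. Pazy, Asymptotic behavior of contractions in Hilbert space, Israel J. Math. 9 (1971) 235–240.

[9] H.H. Bauschke, G.R. Douglas, W.M. Moursi, On a result of Pazy concerning the asymptotic behaviour of nonexpansive mappings, arXiv:1505.04129.

[10] E.K. Ryu, Cosmic divergence, weak cosmic convergence, and fixed points at infinity, arXiv:1709.02838.

[11] V. Colao, G. López, G. Marino, V. Martín-Márquez, Equilibrium problems in Hadamard manifolds, J. Math. Anal. Appl. 388 (2012) 61–77.

[12] J.X. Cruz Neto, P.S.M. Santos, P.A. Soares Jr, An extragradient method for equilibrium problems on Hadamard manifolds, Optim. Lett. 10 (2016) 1327–1336.

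[13] S. Sharma, P. Gautam, S. Reich, Regularized extragradient methods for solving equilibrium problems on Hadamard manifolds, arXiv:2506.22391.

[14] L.M. Després, N. Pischke, On strongly quasiconvex pseudomonotone equilibrium problems in Hadamard spaces, arXiv:2606.27563.

[15] A. Całka, On conditions under which isometries have bounded orbits, Colloq. Math. 48 (1984) 219–227.

[16] A.F. Beardon, The dynamics of contractions, Ergodic Theory Dynam. Systems 17 (1997) 1257–1266.

[17] A. Karlsson, Non-expanding maps and Busemann functions, Ergodic Theory Dynam. Systems 21 (2001) 1447–1457.

[18] S. Ohta, Discrete-time gradient flows for unbounded convex functions on Gromov hyperbolic spaces, arXiv:2503.19652.

[19] M.R. Bridson, A. Haefliger, Metric Spaces of Non-positive Curvature, Springer, Berlin, 1999.

[20] P. Eberlein, B. O'Neill, Visibility manifolds, Pacific J. Math. 46 (1973) 45–109.

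[21] O.P. Ferreira, P.R. Oliveira, Proximal point algorithm on Riemannian manifolds, Optimization 51 (2002) 257–270.
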